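# THE EXACT RATE OF THE PENALTY–DUALITY ALGORITHM FOR MINIMAL SURFACES WITH VERTICAL PARTS

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the alternating direction method of multipliers, in function space, for the least area problem on a bounded $C^4$ domain with Lipschitz data $g$. The augmented Lagrangian may have no saddle point. For every fixed penalty $r>0$, every multiplier step $0<\rho<2r$ and every starting point, the area of the $n$th iterate exceeds the infimum by

$$\frac{\sqrt2}{3}\sqrt{\frac rn}\int_\Gamma \kappa_+^{1/2}|u-g|^{3/2}+o(n^{-1/2}).$$

Here $u$ is the generalized solution and $\kappa_+$ is the negative part of the mean curvature of the boundary $\Gamma$. The integral vanishes exactly when the Dirichlet problem has a classical solution. Otherwise the iterates form a parabolic boundary layer, and letting $1/r$ grow linearly in $n$, with a small enough slope, gives an error of exact order $1/n$.

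## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with $C^4$ boundary $\Gamma$, and let $g$ be bounded and Lipschitz on $\mathbb R^N$. These hypotheses are kept throughout. Set $W(p)=\sqrt{1+|p|^2}$ and $\mathcal V=g+H_0^1(\Omega)$, and consider

$$(\mathcal P)\qquad m=\operatorname*{Inf}_{v\in\mathcal V}F(v),\qquad F(v)=f(\nabla v),\qquad f(y)=\int_\Omega W(y).$$

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $Y=L^2(\Omega)^N$.

Gabay and Mercier [1, Section 5.2] applied to this problem the penalty–duality algorithm of [1, 2], now called ADMM. We allow its penalty to vary, and write the multiplier step as $\theta r_n$, with $0<\theta<2$ fixed.

*Algorithm* (1.1). *Choose $y^0,\lambda^0\in Y$. For $n\ge1$:*

Step 1: *Find $v^n\in\mathcal V$ with $(r_n(\nabla v^n-y^{n-1})+\lambda^{n-1},\nabla\varphi)=0$ for all $\varphi\in H^1_0(\Omega)$.*

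Step 2: *Find $y^n\in Y$ with $f'(y^n)+r_ny^n=\lambda^{n-1}+r_n\nabla v^n$.*

Step 3: *Set $\lambda^n=\lambda^{n-1}+\theta r_n(\nabla v^n-y^n)$.*

Their convergence theory does not cover the continuous problem. When $\Omega$ is not mean convex, the boundary values may be unattainable [3]. The generalized solution $u$ [4] is then joined to the prescribed contour by a vertical *wall*. This happens in the annulus example of [1], where the iteration counts are highest when a wall is present, and rise further on a mesh refined near it.

Yet each step of (1.1) is well defined in function space, and each $v^n$ takes the boundary values exactly. *Do the iterates build the wall, with what shape, and how fast?*

Last-iterate estimates such as [5, 6] assume a saddle point. Without one, Ryu, Liu and Yin [7] obtain, in finite dimension and under strong duality, the optimality of the averaged objective values in the limit. The closest work is that of Jacobs, Léger, Li and Osher [8], who compare the iterates of a method equivalent to Douglas–Rachford splitting with mollifications of a $BV$ solution. For total variation denoising they obtain the upper bound $O(n^{-2/3})$, for averaged iterates and with parameters tuned to the final $n$. Their reasoning gives the same exponent for $(\mathcal P)$. Chizat [9] and Chambolle and Tovey [10] use such comparisons for gradient methods, and [9] proves that several exponents are tight. For $(\mathcal P)$, this approach yields the upper bounds $O(n^{-1/2})$ for the gradient method in $H^1$ and $O(1/n)$ for its accelerated form.

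We determine the leading term of the error of the last iterate, for each individual problem. Let $d$ be the distance to $\Gamma$ in $\Omega$, and let $\kappa=\Delta d|_\Gamma$. Thus $-\kappa$ is the sum of the principal curvatures, counted positive for a ball. Put

$$h=u|_\Gamma-g,\qquad K=\int_\Gamma\kappa_+^{1/2}|h|^{3/2},\qquad \epsilon_n=\frac1{r_n},\qquad t_n=\epsilon_1+\dots+\epsilon_n .$$

If $\epsilon_n$ is nondecreasing and $\epsilon_{n+1}-\epsilon_n\to0$, in particular if the penalty is constant, we prove that

$$F(v^n)-m=\Big(\frac{\sqrt2}{3}K+o(1)\Big)\,t_n^{-1/2}. \tag{1.2}$$

We also find the shape of $v^n$ near $\Gamma$. If the increments of $\epsilon_n$ are only small, the constant in (1.2) is correct up to a small relative error.

Several tools are borrowed. The projection onto the range of the gradient is used as in [1]. Parameters proportional to $n$ and $1/n$ are the acceleration device of Chambolle and Pock [11]. Gradient flows appear as large-penalty limits of ADMM in [12], whereas we need a comparison for all times with a bounded penalty. Section 4 follows the scheme of asymptotic developments by $\Gamma$-convergence [13], and Section 5 adapts the principle that convergence of convex functionals entails convergence of their flows [14].

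Section 2 collects the properties of $u$. Section 3 compares the algorithm with a gradient flow. Section 4 computes the area needed to replace the wall by a graph. The main theorem is proved in Section 5 and applied in Section 6.

## 2. PROPERTIES OF THE GENERALIZED SOLUTION

*Known results*

Let $\nu$ be the inner unit normal. In a collar $\{d\le d_0\}$ we write $x=\xi+d\,\nu(\xi)$ with $\xi\in\Gamma$. The Jacobian of these coordinates is $1+\kappa d+O(d^2)$. We set $\partial_d=\nabla d\cdot\nabla$, and extend functions on $\Gamma$ as constants along the normals.

The relaxed area is

$$\bar F(v)=\int_\Omega\sqrt{1+|Dv|^2}+\int_\Gamma|v-g|,\qquad v\in BV(\Omega).$$

We use the following facts. The introduction of [17] gives an account of (b) and (c).

(a) $\bar F$ is lower semicontinuous in $L^1$ and has minimum $m$. Its minimizers belong to $W^{1,1}\cap L^\infty\cap C^\infty(\Omega)$, solve the minimal surface equation, differ by constants, and equal $g$ on $\{\kappa<0\}$ [4, Chapters 14, 15]. This set is nonempty, so the minimizer $u$ is unique.

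(b) $u$ extends continuously to $\{\kappa>0\}$ (Simon [15]). Hence $G=\{\kappa>0,\ h\ne0\}$ is open in $\Gamma$.

(c) Let $\Sigma$ be the support of the area measure on the union of the graph of $u$ and the wall. Near each of its points in $\Gamma\times\mathbb R$ off the graph of $g$, $\Sigma$ is a $C^{1,1}$ hypersurface, tangent to $\Gamma\times\mathbb R$ at that point and equal to this union up to a null set [16].

Set $\sigma=\nabla u/W(\nabla u)$. If $\varphi\in W^{1,1}(\Omega)$ has zero trace on $\{h=0\}$, differentiation of $\bar F(u+t\varphi)$ gives

$$\int_\Omega\sigma\cdot\nabla\varphi+\int_\Gamma\varphi\operatorname{sgn}h=0. \tag{2.1}$$

Take $\varphi=v-u$ with $v\in\mathcal V$, and write $n_v=(\nabla v,1)/W(\nabla v)$. We obtain $m=\int_\Omega n_u\cdot(\nabla v,1)$, and so

$$F(v)-m=\frac12\int_\Omega|n_v-n_u|^2W(\nabla v)\ge\frac12\|f'(\nabla v)-\sigma\|^2. \tag{2.2}$$

Every minimizing sequence $v_k\in\mathcal V$ converges to $u$ in $L^1$, by (a) and compactness in $BV$. The measures $(\nabla v_k,1)\,dx$ on $\bar\Omega$ therefore converge weakly to $(\nabla u,1)\,dx+(h\nu,0)\,d\xi$. Their total variations converge to that of the limit, which is $m$.

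Let $\Xi(x,p)=\tilde\Xi(x,p,1)$, where $\tilde\Xi$ is continuous on $\bar\Omega\times\mathbb R^{N+1}$ and positively homogeneous of degree one on $\mathbb R^{N+1}$. Reshetnyak's continuity theorem [18, Theorem 2.39] gives

$$\int_\Omega\Xi(x,\nabla v_k)\to\int_\Omega\Xi(x,\nabla u)+\int_\Gamma\tilde\Xi(\xi,h\nu,0). \tag{2.3}$$

Applying this to $|\Xi|$ times cutoffs which shrink to $\Gamma$, we get, whenever $\delta_k\to0$,

$$\limsup\int_{d<\delta_k}|\Xi(x,\nabla v_k)|\le\int_\Gamma|\tilde\Xi(\xi,h\nu,0)|. \tag{2.4}$$

*The constant $K$*

PROPOSITION 2.1. *$K=0$ if and only if the minimal surface equation has a solution in $C^2(\Omega)\cap C(\bar\Omega)$ equal to $g$ on $\Gamma$.*

*Proof.* Let $u'$ be such a solution. Test the equation with $\operatorname{sgn}(u'-g)(|u'-g|-\alpha)_+$ and let $\alpha\to0$. This gives $\int|\nabla u'|^2/W(\nabla u')\le\int|\nabla g|$, so $u'\in g+W^{1,1}_0$. The equation and convexity yield $F(u')\le F(v)$ for all $v\in\mathcal V$. Hence $u'=u$ and $h=0$.

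Conversely, let $K=0$. By (a), $\kappa=0$ almost everywhere on the wall. Consider a point $(\xi,z)\in\Sigma$ with $\xi\in\Gamma$ and $z\ne g(\xi)$. Near it, the mean curvature of $\Sigma$ vanishes on the graph and equals $\pm\kappa$ almost everywhere on the wall. So $\Sigma$ is a smooth minimal hypersurface there.

The vertical component of its upward normal is nonnegative, and is superharmonic by the Jacobi equation. It vanishes at $(\xi,z)$, hence in a neighbourhood. Thus $\Sigma$ contains a vertical segment centred at $(\xi,z)$.

The set $\{z\ne g(\xi):(\xi,z)\in\Sigma\}$ is therefore open and closed in $\mathbb R\setminus\{g(\xi)\}$. Being bounded, it is empty. It follows that $u(x)\to g(\xi)$ as $x\to\xi$. ■

*Displacing the graph along the wall*

Let $\zeta\in C^2_c(G)$ be nonnegative. Let $\chi$ be smooth, equal to $1$ near $0$ and supported in $[0,d_0)$. Define

$$X=\zeta\,\chi(d)\nabla d,\qquad \Theta(x,p)=W(p)\operatorname{div}X-\frac{p\cdot DX\,p}{W(p)}. \tag{2.5}$$

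PROPOSITION 2.2. $\int_\Omega\Theta(x,\nabla u)=0$.

*Proof.* By linearity and symmetry we may suppose that $\zeta$ is supported in $G_+=G\cap\{h>0\}$. Write $W=W(\nabla u)$ and $\Omega_\delta=\{d<\delta,\ \xi\in\operatorname{supp}\zeta\}$. If $\varphi\in W^{1,1}$ is supported in the collar and has zero trace off $G_+$, then (2.1) and Green's formula give

$$\int_\Omega(\sigma-\nabla d)\cdot\nabla\varphi=\int_\Omega\varphi\,\Delta d. \tag{2.6}$$

First take $\varphi=\zeta_1(1-d/\delta)_+$, where $0\le\zeta_1\in C_c^2(G_+)$ equals $1$ on $\operatorname{supp}\zeta$. We find $\int_{\Omega_\delta}(1-\sigma\cdot\nabla d)=O(\delta^2)$. Since $|\sigma-\nabla d|^2+W^{-2}=2(1-\sigma\cdot\nabla d)$,

$$\int_{\Omega_\delta}\big(|\sigma-\nabla d|+W^{-1}\big)=O(\delta^{3/2}). \tag{2.7}$$

Given $\alpha>0$, (b) provides a smooth function $u_\alpha$ on $\mathbb R^N$ with $0\le u-u_\alpha\le\alpha$ on $\Omega_{d_0}$. Now take $\varphi=\zeta\,(u-u_\alpha)(1-d/\delta)_+$ in (2.6). The derivative of the last factor contributes a nonnegative term to the left side. The derivatives of $\zeta$ and $u_\alpha$ contribute $O(\delta^{3/2})$, by (2.7). Moreover $(\sigma-\nabla d)\cdot\nabla u=W-\partial_du-W^{-1}$. Hence

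$$\int_\Omega\zeta\,(1-d/\delta)_+(W-\partial_du)\le C\alpha\delta+O(\delta^{3/2}),$$

with $C$ independent of $\alpha$. As $\alpha$ is arbitrary, $\int_{d<\delta}\zeta\,(W-\partial_du)=o(\delta)$.

The tensor $WI-\nabla u\otimes\nabla u/W$ is divergence free in $\Omega$. Test it with the compactly supported field $\min\{1,(d/\delta-1)_+\}X$. The derivative of the cutoff contributes

$$0\le\frac1\delta\int_{\delta<d<2\delta}\zeta\Big(W-\frac{(\partial_du)^2}{W}\Big)\le\frac2\delta\int_{d<2\delta}\zeta\,(W-\partial_du)\to0 .$$

The remaining term tends to $\int_\Omega\Theta(x,\nabla u)$. ■

## 3. THE ALGORITHM AND A GRADIENT FLOW

*Description*

In this section we use only that $f$ is convex and bounded below, and that $f'$ is 1-Lipschitz on $Y$. Consequently

$$\|f'(y)-f'(z)\|^2\le(f'(y)-f'(z),y-z). \tag{3.1}$$

We assume that

$$\epsilon_n\text{ is nondecreasing},\qquad \eta:=\limsup(\epsilon_{n+1}-\epsilon_n)<\infty. \tag{3.2}$$

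Then $\epsilon_{n+1}/\epsilon_n\to1$, whether or not $\epsilon_n$ is bounded. The constants $C,c_0,M$ of this section depend only on $\theta$ and $r_1$.

Let $P$ be the orthogonal projection of $Y$ onto $\nabla H^1_0(\Omega)$. Put

$$\sigma^n=f'(y^n),\quad e^n=\nabla v^n-y^n,\quad a^n=\epsilon_nP\sigma^n,\quad b^n=(I-P)e^n,\quad c^n=Pe^n .$$

The point $z^n=y^n+b^n=\nabla v^n-c^n$ lies in $\nabla\mathcal V$. Define $z^0\in\nabla\mathcal V$ by $Pz^0=Py^0$. The three steps imply

$$z^n=z^{n-1}-a^n,\qquad \sigma^n=\lambda^{n-1}+r_ne^n,\qquad\lambda^n=\sigma^n-(1-\theta)r_ne^n. \tag{3.3}$$

Let $w(t)\in\mathcal V$ solve

$$\nabla\dot w=-Pf'(\nabla w),\qquad\nabla w(0)=z^0 .$$

As in [8, 9], we replace the distance to a solution by the function

$$\Psi(t)=\inf_{z\in\nabla\mathcal V}\Big\{t\,(f(z)-m)+\frac12\|z-z^0\|^2\Big\}.$$

We suppose that $B=\limsup_{t\to\infty}t^{-1/2}\Psi(t)$ is finite. This will follow from Proposition 4.1.

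Along the flow, $\|\nabla\dot w\|$ is nonincreasing and $\frac d{dt}F(w)=-\|\nabla\dot w\|^2$ [19]. Also $\frac d{dt}\frac12\|\nabla w-z\|^2\le f(z)-F(w)$ for $z\in\nabla\mathcal V$. Therefore

$$t\,(F(w(t))-m)+\frac{t^2}2\|\nabla\dot w(t)\|^2\le\int_0^t(F(w)-m)\le\Psi(t). \tag{3.4}$$

*Two decreasing quantities*

Let $\beta=\max\{|1-\theta|,\frac12\}$ and

$$E_n=\|a^n\|^2+\theta\|b^n\|^2+\beta(1-\beta)\|c^n\|^2 .$$

We omit the index $n$ and denote the index $n+1$ by a prime. We write $r=r_{n+1}$ and $\gamma=\epsilon_{n+1}/\epsilon_n$. By (3.3), $y'-y=-a'-(b'-b)$ and $\sigma'-\sigma=r(\hat b+\hat c)$, where

$$\hat b=b'-(1-\theta)\gamma b,\qquad \hat c=c'-(1-\theta)\gamma c=a'-\gamma a .$$

Inequality (3.1) gives $2r\|\hat b\|^2+2(\hat c,a')+2(\hat b,b'-b)\le0$. Expanding,

$$\|a'\|^2+\theta\|b'\|^2+\|\hat c\|^2+(2-\theta)\|b'-b\|^2+2r\|\hat b\|^2\le\gamma^2\|a\|^2+\theta\|b\|^2+2(\gamma-1)\|b\|\,\|b'-b\| .$$

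For large $n$, the last term is at most $\theta(\gamma^2-1)\|b\|^2+(1-\frac\theta2)\|b'-b\|^2$. From $\|c'\|\le\beta\gamma\|c\|+\|\hat c\|$ we also get

$$(1-\beta)\|c'\|^2\le\beta(1-\beta)\gamma^2\|c\|^2+\|\hat c\|^2.$$

Adding these inequalities,

$$E'+(1-\beta)^2\|c'\|^2+\Big(1-\frac\theta2\Big)\|b'-b\|^2+2r\|\hat b\|^2\le\gamma^2E .$$

Now $\hat b-(b'-b)=(1-(1-\theta)\gamma)\,b$, and this coefficient tends to $\theta>0$. Since $r\le r_1$, there is $c_0>0$ such that, for large $n$,

$$E'+c_0r\big(\|b\|^2+\|e'\|^2\big)\le\gamma^2E. \tag{3.5}$$

In particular, *$r_n^2E_n$ is eventually nonincreasing*.

Next let $\mathcal L_n=f(y^n)+(\sigma^n,b^n)$. The inequality $f(y')\le f(y)+(\sigma',y'-y)$ reads

$$\mathcal L'\le\mathcal L-r\|a'\|^2+r(\hat b,b).$$

Hence $\mathcal L'+rE'\le\mathcal L+Cr(\|b\|^2+\|e'\|^2)$. By (3.5), a large enough $M\ge1/(2\theta)$ gives

$$\mathcal L'+(M+r)E'\le\mathcal L+M\gamma^2E .$$

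Put $\eta_0=1/(12(M+r_1))$ and suppose $\eta<\eta'<\eta_0$. For large $n$,

$$\epsilon_{n+1}^2-\epsilon_n^2\le3\eta'\epsilon_n, \tag{3.6}$$

so that $M(\gamma^2-1)\le r_n/2$. The quantity $H_n=\mathcal L_n-m+(M+r_n/2)E_n$ thus satisfies, from some index $n_0$ on,

$$H_{n+1}+\tfrac12r_{n+1}E_{n+1}\le H_n. \tag{3.7}$$

It is nonnegative, because $m\le f(z^n)\le\mathcal L_n+\frac12\|b^n\|^2$.

*Comparison with the flow*

For $z\in\nabla\mathcal V$, convexity and (3.3) give

$$\epsilon_n(\mathcal L_n-f(z))\le(a^n,z^n-z)\le\tfrac12\|z^{n-1}-z\|^2-\tfrac12\|z^n-z\|^2 .$$

Set $S_n=\sum_{k\le n}\epsilon_kH_k$ and $T_n=\sum_{k\le n}\epsilon_kE_k$. Summation yields $S_n\le\Psi(t_n)+(M+r_1)T_n$.

On the other hand, $\epsilon_kE_k\le2\epsilon_k^2(H_{k-1}-H_k)$ for $k>n_0$, by (3.7). Summing by parts and using (3.6), we get $T_n\le6\eta'S_n+O(1)$. By the choice of $\eta_0$,

$$S_n\le2\Psi(t_n)+O(1),\qquad T_n\le12\eta'\Psi(t_n)+O(1). \tag{3.8}$$

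For $n_0\le j\le n$, the monotonicity of $r_k^2E_k$ and (3.7) give

$$(t_n-t_j)\,r_n^2E_n\le\sum_{j<k\le n}r_kE_k\le2H_j .$$

Multiply by $\epsilon_j$ and sum over $j$. By (3.6), $\epsilon_n^2\le3\eta't_n+O(1)$, and so $\sum_j\epsilon_j(t_n-t_j)\sim t_n^2/2$. Using (3.8), and letting $\eta'\downarrow\eta$, we find

$$\limsup t_n^{3/2}r_n^2E_n\le8B,\qquad\limsup t_n^{1/2}E_n\le24\eta B. \tag{3.9}$$

Let $z(t)$ be the piecewise affine function with $z(t_n)=z^n$, where $t_0=0$. On $(t_{n-1},t_n)$ we have $\dot z=-P\sigma^n$, and (3.1) gives

$$\frac d{dt}\frac12\|z-\nabla w\|^2=-(\sigma^n-f'(\nabla w),z-\nabla w)\le\frac14\|z-y^n\|^2\le CE_n .$$

Thus $D_n=\|\nabla v^n-\nabla w(t_n)\|$ satisfies $D_n^2\le C(T_n+E_n)$.

Finally, $F(v^n)\le f(y^n)+(\sigma^n,e^n)+\frac12\|e^n\|^2$. Together with the convexity inequalities at $y^n$ and at $\nabla w(t_n)$, this gives

$$-\|\nabla\dot w(t_n)\|\,D_n\le F(v^n)-F(w(t_n))\le r_n\|a^n\|\,D_n+\tfrac12\|e^n\|^2 .$$

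Inserting (3.4), (3.8) and (3.9), we have proved the following.

THEOREM 3.1. *There are $\eta_0>0$ and $C$, depending only on $\theta$ and $r_1$, with this property. If* (3.2) *holds with $\eta<\eta_0$, and if $B<\infty$, then* (3.9) *holds and*

$$\limsup t_n^{-1/2}\|\nabla v^n-\nabla w(t_n)\|^2\le C\eta B,$$

$$\limsup t_n^{1/2}\,|F(v^n)-F(w(t_n))|\le C\sqrt\eta\,B .\qquad ■$$

## 4. APPROXIMATION OF THE WALL BY GRAPHS

*Profiles*

Let $\mathcal Y=L^2(\Gamma\times(0,\infty))$, with variables $(\xi,s)$. For $q\in\mathcal Y$ define

$$R_\delta q=\delta^{-1/2}q(\xi,d/\delta)\,\nabla d$$

in the collar, and $R_\delta q=0$ elsewhere. The operators $R_\delta:\mathcal Y\to Y$ are uniformly bounded, and $(R_\delta q,R_\delta q')\to(q,q')_{\mathcal Y}$ as $\delta\to0$.

Let $v_\delta\in\mathcal V$ be a family with $\sqrt\delta\,\|\nabla v_\delta\|$ bounded. It has *weak profile* $q$ if

$$\delta\,\partial_dv_\delta(\xi+\delta s\nu)\,1_{\{\delta s<d_0\}}\rightharpoonup q\quad\text{in }\mathcal Y .$$

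In that case $(\sqrt\delta\,\nabla v_\delta,R_\delta\phi)\to(q,\phi)_{\mathcal Y}$ for every $\phi\in\mathcal Y$. Weak profiles always exist along subsequences.

The family has *strong profile* $q$ if $\|\sqrt\delta\,\nabla v_\delta-R_\delta q\|\to0$. The convergence in $\mathcal Y$ displayed above is then strong.

The cost of a profile will be

$$\mathcal F(q)=\int_G\int_0^\infty\kappa\,|h-U_q|\,ds\,d\xi,\qquad U_q(\xi,s)=\int_0^sq(\xi,s')\,ds' .$$

For $\tau>0$, define on $G$

$$\ell_\tau=\sqrt{\frac{2|h|}{\kappa\tau}},\qquad p_\tau=\operatorname{sgn}(h)\,\kappa\tau\,(\ell_\tau-s)_+ ,$$

and set $p_\tau=0$ off $G$. On $G$ we have $U_{p_\tau}=h-h(1-s/\ell_\tau)_+^2$. Integration gives

$$\mathcal F(p_\tau)=\frac{\sqrt2}3K\tau^{-1/2},\qquad\|p_\tau\|_{\mathcal Y}^2=\frac{2\sqrt2}3K\tau^{1/2}. \tag{4.1}$$

*Upper bound*

PROPOSITION 4.1. *For each $\tau>0$ there is a family $\bar v_\delta\in\mathcal V$, with strong profile $p_\tau$, such that*

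$$\limsup_{\delta\to0}\frac{F(\bar v_\delta)-m}\delta\le\mathcal F(p_\tau).$$

*Proof.* We truncate $u$ near $\Gamma$, and then smooth it.

(i) *Choice of the truncation.* For $\alpha>0$ and a bounded function $A$ on $\Gamma$, set

$$\psi(\xi,s)=\int_0^s\max\{A-\tau\kappa_+s',\alpha\}\,ds',$$

$$q=\operatorname{sgn}(h)\,\partial_s\psi\,1_{\{\psi<|h|\}},\qquad J=\int_\Gamma\int_0^\infty\kappa\,(|h|-\psi)_+ .$$

For $A=\sqrt{2\tau\kappa_+|h|}$ we have $\partial_s\psi=\max\{|p_\tau|,\alpha\}$. Hence $J\le\mathcal F(p_\tau)$ and $|q-p_\tau|\le\alpha$. The integrals of $|q|$ and $|p_\tau|$ in $s$ are at most $|h|$, so

$$\|q-p_\tau\|^2_{\mathcal Y}\le2\alpha\int_\Gamma|h|.$$

Approximate this $A$, boundedly and almost everywhere, by Lipschitz functions. The corresponding $q$ and $J$ converge by dominated convergence, since $\partial_s\psi\ge\alpha$.

By a diagonal argument, it is therefore enough to fix $\alpha$ and a Lipschitz $A$, and to find a family with strong profile $q$ and area at most $m+\delta J+o(\delta)$.

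(ii) *Truncation.* Choose $S$ with $\alpha S>\|u-g\|_\infty$, and let $\psi_\delta=\psi(\xi,d/\delta)$. Set

$$u_\delta=g+\max\{-\psi_\delta,\min\{u-g,\psi_\delta\}\}\quad\text{on }\{d<S\delta\}.$$

Set $u_\delta=u$ in the rest of $\Omega$, and $u_\delta=g$ outside $\Omega$. These functions are uniformly bounded and lie in $W^{1,1}_{\rm loc}(\mathbb R^N)$.

Let $\varsigma=\operatorname{sgn}(u-g)$. On the set $\{u_\delta\ne u\}\subset\Omega$, which has measure $O(\delta)$,

$$\nabla u_\delta=\varsigma\,\delta^{-1}\partial_s\psi\,\nabla d+O(1).$$

There, $W(\nabla u_\delta)\le\varsigma\,\partial_du_\delta+O(\delta)$, while $W(\nabla u)\ge\varsigma\,\partial_du$. Consequently

$$F(u_\delta)-F(u)\le-\int_\Omega\partial_d|u-u_\delta|+O(\delta^2)=\int_\Gamma|h|+\int_\Omega|u-u_\delta|\,\Delta d+O(\delta^2).$$

By the trace theorem, $(u-g)(\xi+\delta s\nu)\to h$ in $L^1(\Gamma\times(0,S))$. As $m=F(u)+\int_\Gamma|h|$, we obtain

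$$F(u_\delta)\le m+\delta J+o(\delta). \tag{4.2}$$

For the same reason,

$$\nabla u_\delta=\delta^{-1/2}R_\delta q_\delta+k_\delta,$$

where the $q_\delta$ are uniformly bounded, $q_\delta\to q$ in $\mathcal Y$, and $|k_\delta|\le k:=|\nabla u|1_\Omega+C$.

(iii) *Smoothing.* Let $Z\in C^2_c(\mathbb R^N;\mathbb R^N)$ satisfy $|Z|\le1$ and $Z=\nu$ on $\Gamma$. For $0<\mu<1$, let $\varrho$ be a standard mollifier of radius $\mu\delta$. Put

$$\mathcal M\varphi(x)=(\varrho*\varphi)(x-\mu\delta Z(x)),\qquad\bar v_\delta=\mathcal Mu_\delta+\Big(1-\frac d{\mu\delta}\Big)_+(g-\mathcal Mg).$$

For small $\delta$ we have $\mathcal Mu_\delta=\mathcal Mg$ on $\Gamma$, so $\bar v_\delta\in\mathcal V$. The second term of $\bar v_\delta$ has bounded gradient and is supported in a set of measure $O(\mu\delta)$. Also

$$\nabla\mathcal Mu_\delta=(I-\mu\delta DZ)^T\mathcal M\nabla u_\delta.$$

Jensen's inequality and a change of variables therefore give

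$$F(\bar v_\delta)\le F(u_\delta)+C\mu\delta, \tag{4.3}$$

with $C$ independent of $\mu$.

Since $|\mathcal M\nabla u_\delta|\le C/(\mu\delta)$, we have

$$\sqrt\delta\,\nabla\bar v_\delta=\mathcal MR_\delta q_\delta+\sqrt\delta\,\mathcal Mk_\delta+O(\sqrt\delta),$$

and also $|\mathcal Mk_\delta|\le C/(\mu\delta)$. For fixed $\mu$, the family $\mathcal Mk$ is uniformly integrable, so

$$\delta\|\mathcal Mk_\delta\|^2\le\int_\Omega\mathcal Mk\,\min\{C/\mu,\ \delta\,\mathcal Mk\}\to0 .$$

Finally, $\limsup_\delta\|\mathcal MR_\delta q-R_\delta q\|\to0$ as $\mu\to0$. Indeed, for a Lipschitz profile with compact support in $\Gamma\times(0,\infty)$, the difference is $O(\mu\delta^{-1/2})$ on a set of measure $O(\delta)$. Such profiles are dense, and the operators are uniformly bounded.

Letting $\mu$ tend to $0$ slowly enough with $\delta$, we conclude by (4.2) and (4.3). ■

*Lower bound*

PROPOSITION 4.2. *Let $\delta\to0$ along a sequence. Suppose that $v_\delta\in\mathcal V$ has weak profile $q$ and that $F(v_\delta)\to m$. Then $|U_q(\xi,s)|\le|h(\xi)|$ for almost all $\xi$ and all $s$, and*

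$$\liminf\frac{F(v_\delta)-m}\delta\ge\mathcal F(q).$$

*Proof.* For $0\le\zeta\in C(\Gamma)$ and $S>0$, weak lower semicontinuity and (2.4) give

$$\int_\Gamma\zeta\int_0^S|q|\le\liminf\int_{d<S\delta}\zeta\,W(\nabla v_\delta)\le\int_\Gamma\zeta|h| .$$

This proves the first assertion.

For the second, we push part of the graph of $v_\delta$ onto the wall. Take $\zeta,X,\Theta$ as in (2.5). For small $\delta$, the map $\Phi=I+\delta X$ is a diffeomorphism of $\Omega$ onto $\Omega\setminus L$, where $L=\{0<d\le\delta\zeta\}$.

Write $W$ and $\Theta$ for their values at $\nabla v_\delta$. A change of variables and Taylor's formula give

$$F(v_\delta\circ\Phi)=\int_{\Omega\setminus L}(W-\delta\Theta)+O(\delta^2),$$

the pointwise remainder being $O(\delta^2W)$. Integration along the normals gives

$$\int_\Gamma|v_\delta\circ\Phi-g|\le\int_L(1-\kappa d)W+O(\delta^2).$$

Since $\bar F(v_\delta\circ\Phi)\ge m$,

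$$\frac{F(v_\delta)-m}\delta\ge\int_\Omega\Theta-\int_L\Big(\Theta-\kappa\frac d\delta W\Big)+O(\delta). \tag{4.4}$$

On $\Gamma$ we have $\operatorname{div}X=\kappa\zeta$ and $\nu\cdot DX\,\nu=0$. By (2.3) and Proposition 2.2, the first integral in (4.4) tends to $\int_\Gamma\kappa\zeta|h|$.

By (2.4), both $\Theta-\kappa\zeta W$ and $\zeta\,(W-\operatorname{sgn}(h)\partial_dv_\delta)$ tend to $0$ in $L^1(L)$. The second integral therefore has the same limit as

$$\int_L\kappa\operatorname{sgn}(h)\Big(\zeta-\frac d\delta\Big)\partial_dv_\delta,$$

namely

$$\int_G\kappa\operatorname{sgn}(h)\int_0^\zeta(\zeta-s)\,q\,ds=\int_G\kappa\operatorname{sgn}(h)\int_0^\zeta U_q\,ds .$$

As $|U_q|\le|h|$, the right side of (4.4) tends to $\int_G\int_0^\zeta\kappa|h-U_q|$. Let $\zeta$ increase to $+\infty$ on $G$. ■

## 5. ASYMPTOTIC BEHAVIOUR OF THE ITERATES

Using Proposition 4.1 with $\tau=1$ and $\delta=t^{-1/2}$ in the definition of $\Psi$, we find by (4.1) that $B\le\frac{2\sqrt2}3K$. Also $\Psi(t)\le t(f(z^0)-m)$, so $\Psi(t)\le C\sqrt t$ for all $t>0$. By (3.4),

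$$F(w(t))-m\le Ct^{-1/2},\qquad\|\nabla\dot w(t)\|\le Ct^{-3/4},\qquad\|\nabla w(t)\|\le C(1+t^{1/4}). \tag{5.1}$$

PROPOSITION 5.1. *The family $w(\delta^{-2})$ has strong profile $p_1$, and*

$$\lim_{t\to\infty}\sqrt t\,\big(F(w(t))-m\big)=\frac{\sqrt2}3K .$$

*Proof.* The curve $\tau\mapsto p_\tau$, with $p_0=0$, is absolutely continuous from $[0,1]$ to $\mathcal Y$. Indeed, on $G$,

$$\dot p_\tau=\operatorname{sgn}(h)\,\kappa\Big(\frac{\ell_\tau}2-s\Big)1_{\{s<\ell_\tau\}},\qquad\|\dot p_\tau\|^2_{\mathcal Y}=\frac{\sqrt2}6K\tau^{-3/2}.$$

If $|U_q|\le|h|$, an integration by parts in $s$ gives

$$\begin{aligned}-(\dot p_\tau,q-p_\tau)_{\mathcal Y}&=\int_G\kappa\operatorname{sgn}(h)\Big[\frac{\ell_\tau}2\big(U_q(\xi,\ell_\tau)-h\big)-\int_0^{\ell_\tau}(U_q-U_{p_\tau})\,ds\Big]\\&\le\mathcal F(q)-\mathcal F(p_\tau).\end{aligned} \tag{5.2}$$

Let $w_\delta(\tau)=w(\tau/\delta^2)$ and

$$\mathcal D_\delta(\tau)=\tfrac12\|\sqrt\delta\,\nabla w_\delta(\tau)-R_\delta p_\tau\|^2 .$$

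The $\tau$-derivative of $\sqrt\delta\,\nabla w_\delta$ is $-\delta^{-3/2}Pf'(\nabla w_\delta)$. By (5.1), its norm is at most $C\tau^{-3/4}$. Hence $|\mathcal D'_\delta(\tau)|\le C\tau^{-3/4}$ on $(0,1)$.

Fix $\tau$ and take $\bar v_\delta$ from Proposition 4.1. Replacing $R_\delta p_\tau$ by $\sqrt\delta\,\nabla\bar v_\delta$ in the term of $\mathcal D'_\delta$ which contains $f'$, and using convexity, we get

$$\mathcal D'_\delta(\tau)\le\frac{F(\bar v_\delta)-F(w_\delta(\tau))}\delta-\big(R_\delta\dot p_\tau,\ \sqrt\delta\,\nabla w_\delta(\tau)-R_\delta p_\tau\big)+o(1).$$

By (5.1), every sequence $\delta\to0$ has a subsequence along which $w_\delta(\tau)$ has a weak profile $q$. By Propositions 4.1 and 4.2, the upper limit of the right side is then at most

$$\mathcal F(p_\tau)-\mathcal F(q)-(\dot p_\tau,q-p_\tau)_{\mathcal Y},$$

which is nonpositive by (5.2). Thus $\limsup\mathcal D'_\delta(\tau)\le0$ for almost every $\tau$. Since $\mathcal D_\delta(0)\to0$, Fatou's lemma gives $\mathcal D_\delta(1)\to0$. This is the first assertion.

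At $\tau=1$, convexity and (5.1) now give

$$F(w_\delta)-F(\bar v_\delta)\le C\delta^{3/2}\|\nabla w_\delta-\nabla\bar v_\delta\|=o(\delta).$$

Together with Propositions 4.1 and 4.2, this shows that $(F(w_\delta)-m)/\delta\to\mathcal F(p_1)$. ■

THEOREM 5.1. *Let $\Omega$ be a bounded connected $C^4$ domain, let $g$ be Lipschitz, and let $0<\theta<2$. There are $\eta_0>0$ and $C$, depending only on $\theta$ and $r_1$, such that the following holds for every $y^0,\lambda^0\in Y$ whenever* (3.2) *holds with $\eta<\eta_0$.*

(i) *The areas satisfy*

$$\limsup_{n\to\infty}\Big|\sqrt{t_n}\,\big(F(v^n)-m\big)-\frac{\sqrt2}3K\Big|\le CK\sqrt\eta .$$

(ii) *$F(v^n)-m=o(t_n^{-1/2})$ if and only if the Dirichlet problem for the minimal surface equation has a solution in $C^2(\Omega)\cap C(\bar\Omega)$.*

(iii) *$v^n\to u$ in $L^1(\Omega)$, and $\|\lambda^n-\sigma\|=O(t_n^{-1/4})$.*

(iv) *If $\eta=0$, then* (1.2) *holds, and*

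$$t_n^{-1/2}\|\nabla v^n\|^2\to\frac{2\sqrt2}3K .$$

*Moreover, for each $s>0$, we have in $L^2(\Gamma)$*

$$v^n\Big(\xi+\frac s{\sqrt{t_n}}\,\nu\Big)\to\begin{cases}u+(g-u)\Big(1-s\sqrt{\dfrac\kappa{2|h|}}\Big)_+^2&\text{on }G,\\[2mm] g&\text{on }\Gamma\setminus G.\end{cases}$$

*Proof.* Theorem 3.1, Proposition 5.1 and the bound on $B$ give (i). Decrease $\eta_0$ so that $C\sqrt{\eta_0}<\sqrt2/3$. Then (ii) follows from (i) and Proposition 2.1.

By (i), $v^n$ is a minimizing sequence, so it converges to $u$ in $L^1$. By (3.3),

$$\|\lambda^n-f'(\nabla v^n)\|\le(1+r_1)\|e^n\|.$$

The estimate in (iii) follows from this, (3.9) and (2.2).

If $\eta=0$, Theorem 3.1 shows that $v^n$ has the same strong profile $p_1$ as $w(t_n)$, with $\delta=t_n^{-1/2}$. Formula (4.1) and integration along the normals give (iv). ■

*Remark 1.* The limits in (1.2) and (iv) depend neither on the multiplier step nor on the starting point. Over a point of $G$, the layer is an arc of parabola of width $\sqrt{2|h|/(\kappa t_n)}$. ■

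*Remark 2.* Let $K>0$. A constant penalty gives an error of exact order $n^{-1/2}$. The choice $\epsilon_n=n^\gamma$, $0<\gamma<1$, gives

$$F(v^n)-m\sim\frac{\sqrt{2(1+\gamma)}}3\,K\,n^{-(1+\gamma)/2}.$$

The choice $\epsilon_n=\epsilon_1+\eta(n-1)$, $0<\eta<\eta_0$, gives the exact order $1/n$. The matrix of Step 1 changes only by a scalar factor, so one factorization still suffices. ■

## 6. APPLICATION TO COMPUTATIONS

In this section the penalty $r$ is constant and $K>0$. No element of $\mathcal V$ then has area $m$, so Theorem 5.1 gives $F(v^n)-m\ge cn^{-1/2}$ for all $n\ge1$, with $c>0$.

6.1. *The annulus*

The example of [1, Section 6.2] is $\Omega=\{1<|x|<4\}\subset\mathbb R^2$, with $g=0$ on the outer circle and $g=g_1$ on the inner one. For $g_1>g_*=\operatorname{arccosh}4\approx2.063$, the generalized solution is the catenoid $u=g_*-\operatorname{arccosh}|x|$. Since $\kappa=1$ on the inner circle,

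$$F(v^n)-m\sim\frac{2\sqrt2\,\pi}3\,(g_1-g_*)^{3/2}\sqrt{\frac rn}.$$

For the values $g_1=3$ and $1/r=2.2$ of [1, Table 4], the leading term is about $1.81/\sqrt n$, and the layer has width about $0.92/\sqrt n$.

6.2. *Refinement of the mesh*

Let $V_k$ be finite dimensional subspaces of $H_0^1(\Omega)$ such that $\operatorname{dist}(\varphi,V_k)\to0$ for each $\varphi\in H^1_0(\Omega)$. Solve Step 1 in $g+V_k$, leaving the other steps and the starting point unchanged. Let $n_k(\alpha)$ be the first index at which the area is within $\alpha$ of the discrete minimum. Then

$$\lim_{\alpha\to0}\alpha^2\liminf_{k\to\infty}n_k(\alpha)=\lim_{\alpha\to0}\alpha^2\limsup_{k\to\infty}n_k(\alpha)=\frac29\,rK^2 .$$

Indeed, the projections onto $\nabla V_k$ converge strongly to $P$. By induction, each discrete iterate converges to $v^n$ in $H^1$. The discrete minima converge to $m$. Both limits in $k$ therefore lie between the first index with $F(v^n)-m\le\alpha$ and the first with $F(v^n)-m<\alpha$. Now apply (1.2).

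6.3. *The stopping test*

The computations of [1] are stopped when the residual $e^n=\nabla v^n-y^n$ is small. By (3.5) and (3.9),

$$\sum_{k>n}\|e^k\|^2=O(n^{-3/2}).$$

The test $\|e^n\|\le\alpha$ is thus first met after $O(\alpha^{-4/5})$ iterations. At that moment the error in area is still at least $c\,\alpha^{2/5}$, for small $\alpha$ and some $c>0$.

An asymptotically exact test is available. By (1.2) and Theorem 5.1(iv),

$$F(v^n)-m\sim\frac r{2n}\int_\Omega|\nabla v^n|^2,$$

and the right side involves only the current iterate.

## CONCLUSION

On $C^4$ domains with Lipschitz data, the penalty–duality algorithm converges to the generalized minimal surface for the whole range $0<\rho<2r$, whether or not a saddle point exists. When there is a wall, the leading error is determined by its height and by the mean curvature of the boundary beneath it. A suitably decreasing penalty improves the order from $n^{-1/2}$ to $1/n$.

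The results are asymptotic. We have not estimated the remainder in (1.2), nor found the exact constant when $\eta>0$. Section 6.2 treats only the limit in which the mesh is refined before the tolerance is reduced.
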